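# Optimal selection of factors by the error function under bounded noise

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62C20; secondary 62H17, 62H30

*Keywords:* Nonbinary response variable; Error function; Dimensionality reduction of factors; Margin condition; Minimax rate; Bias correction; Cross-validation

## Abstract

An ordinal response depends on $n$ discrete factors with an arbitrary joint law. One has to choose $r\le n/2$ factors from $N$ i.i.d. observations. The choice is judged by the least penalized absolute error of prediction that it permits. We assume that some optimal predictor involves only $r$ factors and that a margin (Massart) condition holds; the noise may depend on all the factors. The minimax regret is determined up to absolute constants, simultaneously in all parameters and for every noise level. The upper bound holds for each known penalty function with values in $[0,1]$, and the lower bound for those equal to one at both ends of the response scale. The rate for the class of all laws is found as well. These rates are attained by minimizing a bias-corrected estimate of the error function, whereas $K$-fold cross-validation can lose an unbounded factor.

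## 1. Introduction

In a genetic association study one records many discrete factors $X_1,\dots,X_n$ together with a response $Y$, such as the stage of a disease. The investigator often needs the names of a few factors more than a forecast. The factors are usually dependent and may act only in combination.

The *multifactor dimensionality reduction* (MDR) method of Ritchie et al. [13] compares cross-validated prediction errors of all collections of $r$ factors. Bulinski and Rakitko [3] developed it for an ordinal response and the error function $Err(f)=\mathsf E|Y-f(X)|\psi(Y)$. They obtained a criterion of strong consistency and a central limit theorem. They also showed that a significant collection eventually has an almost minimal estimated error. A forward version of their method is studied in [2]. In [3] the law is fixed and the sample size tends to infinity. This leaves open how many observations the choice of factors requires, and whether cross-validation uses them efficiently.

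We answer both questions in the minimax sense. Let each factor take $s+1$ values, and put $D=(s+1)^r$ and $\Lambda=\log\binom nr$. Suppose that some optimal predictor depends on $r$ factors and that the margin condition holds with a parameter $h\in[0,1]$. Here $h=1$ means absence of noise, and $h=0$ puts no restriction on it. Under the normalization described in the abstract, the minimax regret has the order

$$
\varepsilon_N(h)=1\wedge\left[\frac{\Lambda+\sqrt{D\Lambda}}{N}+\sqrt{1-h}\left(\sqrt{\frac dN}\wedge\frac d{hN}\right)\right], \tag{1}
$$

where

$$
d=\Lambda+\frac D\ell,\qquad \ell=\log\Big(e+\frac{(1-h)(N\wedge D)}{\Lambda}\Big).
$$

The closest earlier result is due to Beretta, Harms and Koch [1]. They found the sample complexity of selection for noiseless Boolean functions, which corresponds to the first summand in (1). At the other end, the Bayes error of a single table can be estimated with a logarithmic gain over the plug-in rule, see [7,8,14]. This accounts for the upper bound when $h=0$ and the number of candidates is bounded. It does not give the faster rates under a margin condition. Nor does hardness of estimation imply hardness of choosing among collections one of which is known to be optimal. Related testing problems are treated in [5,6].

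Formula (1) may be compared with the cost of prediction. By Massart and Nédélec [10], for $N\ge D$ that cost is at least of order $\sqrt{D/N}\wedge D/(hN)$, even if the right factors are known. Without noise, selection is far cheaper when $D\gg\Lambda$. Our result shows that any fixed positive noise level reduces this advantage to a logarithmic one, and it describes the whole transition.

Bias reduction by approximation, and the matching lower bounds, go back to [4,9,14]. Square roots of cell probabilities are used for approximation in [8]. The combination of duality with complex analysis follows Polyanskiy and Wu [12]. Our new ingredients are a single cell statistic whose bias and exponential moments adapt to the margin, and a family of laws in which heterogeneous noise conceals the optimal collection.

Section 2 fixes the setting and contains two analytic lemmas. Section 3 constructs the cell statistic. The upper bound (Theorem 1) is proved in Section 4 and the lower bound (Theorem 2) in Section 5. Section 6 gives consequences and the comparison with cross-validation.

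## 2. Notation and auxiliary results

Let $X$ take values in $\mathbb X=\{0,\dots,s\}^n$ and $Y$ in $\mathbb Y=\{-m,\dots,m\}$. Here $s,m,r\in\mathbb N$ and $n\ge2r$, so that $\Lambda\ge\log2$. A penalty function $\psi:\mathbb Y\to[0,1]$ is given. The letters $C,c$ denote positive absolute constants which may change from line to line. For a vector, $|\cdot|$ is the $\ell^1$-norm. We write $\nu=1-h$ and read division by $h=0$ as $+\infty$.

A *collection* is a set $\beta\subset\{1,\dots,n\}$ with $r$ elements. It splits $\mathbb X$ into a family $\mathcal C_\beta$ of $D$ *cells* on which $x_\beta$ is constant. Let $Err(\beta)$ be the least value of $Err(f)$ over functions $f:\mathbb X\to\mathbb Y$ constant on these cells. Let $Err^*$ be the least value over all $f$. For a *level* $y\in\{-m+1,\dots,m\}$ and $I\subset\mathbb X$, put

$$
W_y^+(I)=\mathsf E\,\psi(Y)\mathbb I\{X\in I,\,Y\ge y\},\qquad W_y^-(I)=\mathsf E\,\psi(Y)\mathbb I\{X\in I,\,Y<y\}.
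$$

The first lemma restates the description of optimal functions in [3, Section 2].

**Lemma 1.** *One has*

$$
Err(\beta)=\sum_y\sum_{I\in\mathcal C_\beta}W_y^+(I)\wedge W_y^-(I). \tag{2}
$$

*The same formula with one-point cells gives $Err^*$.*

**Proof.** The distance between two points of $\mathbb Y$ is the number of levels separating them. Hence predicting $z$ on $I$ costs $\sum_{y\le z}W_y^-(I)+\sum_{y>z}W_y^+(I)$. The difference $W_y^-(I)-W_y^+(I)$ is nondecreasing in $y$, so one value of $z$ picks the smaller term at every level. □

The *regret* of a collection and the *minimax regret* of a class $\mathcal Q$ of laws are

$$
\rho(\beta)=\frac{Err(\beta)-\min_\gamma Err(\gamma)}{2m}\in[0,1],\qquad 
\mathcal R_N(\mathcal Q)=\inf_{\widehat\beta}\sup_{\mathsf P\in\mathcal Q}\mathsf E\rho(\widehat\beta). \tag{3}
$$

The infimum is over all, possibly randomized, rules based on $N$ i.i.d. copies $(X^j,Y^j)$ of $(X,Y)$. Let $\mathcal P$ be the class of all laws. Let $\mathcal P_h$ consist of the laws for which

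$$
Err(\alpha)=Err^*\quad\text{for some collection }\alpha, \tag{4}
$$

$$
|W_y^+(x)-W_y^-(x)|\ge h\big(W_y^+(x)+W_y^-(x)\big)\quad\text{for all }x\in\mathbb X\text{ and all levels }y. \tag{5}
$$

**Remark 1.** The difference $W_y^-(x)-W_y^+(x)$ is the function $L_y(x)$ of [3], so (5) is a quantitative absence of ties. For a two-valued response and $\psi\equiv1$, it says that the optimal predictor errs with conditional probability at most $\nu/2$. Condition (4) holds if $\alpha$ is significant in the sense of [3], that is, if $Y$ and $X$ are conditionally independent given $X_\alpha$. It is weaker than significance, because the other factors may affect the size of the noise. We do not claim the lower bound for the smaller class defined by significance.

We use the following consequence of Jensen's inequality. If $\theta>0$ and $\mathsf Ee^{\theta Z_\beta}\le e^{\theta z}$ for every collection $\beta$, then

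$$
\mathsf E\max_\beta Z_\beta\le z+\Lambda/\theta. \tag{6}
$$

Let $J(z)$ be the multiple of $(\sin z/z)^6$ whose integral over $\mathbb R$ equals one. Then

$$
|J(\zeta+t)|\le Ce^{12|\zeta|}(1+|t|)^{-6},\qquad \zeta\in\mathbb C,\ t\in\mathbb R. \tag{7}
$$

Put

$$
\Phi(u)=\frac1{\max\{u_1^2,u_2^2,1\}},\qquad \Psi(z)=\int_{\mathbb R^2}J(z_1-u_1)J(z_2-u_2)\Phi(u)\,du,\quad z\in\mathbb C^2.
$$

The function $\Psi$ is entire, symmetric, even in each variable and positive on $\mathbb R^2$.

**Lemma 2.** *For $x_1\ge x_2\ge0$ and $\zeta\in\mathbb C^2$,*

$$
\big|(x_1+\zeta_1)^2\Psi(x+\zeta)-1\big|\le\frac{Ce^{14|\zeta|}}{(1+x_1)(1+x_1-x_2)}.
$$

**Proof.** For $x_1<2$ this follows from (7) and $\Phi\le1$. Let $x_1\ge2$. We claim that, for $u\in\mathbb R^2$ and $w=|u-x|$,

$$
\big|\Phi(u)-x_1^{-2}+2x_1^{-3}(u_1-x_1)\big|\le\frac{C(1+w)^4}{x_1^3(1+x_1-x_2)}. \tag{8}
$$

If $w\ge x_1/2$, the left side is at most $C(w/x_1)^4$, which suffices.

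If $w<x_1/2$, then $u_1\ge x_1/2\ge1$. The Taylor remainder of $u_1^{-2}$ is at most $Cw^2x_1^{-4}$, and

$$
|\Phi(u)-u_1^{-2}|\le 2u_1^{-3}(|u_2|-u_1)_+\le16x_1^{-3}(w-x_1+x_2)_+\le\frac{16\,w(1+w)}{x_1^3(1+x_1-x_2)}.
$$

Thus (8) holds.

The identities $\int J(z-t)\,dt=1$ and $\int tJ(z-t)\,dt=z$ extend from real to complex $z$ by analyticity. Therefore (7) and (8) give

$$
\big|\Psi(x+\zeta)-x_1^{-2}+2x_1^{-3}\zeta_1\big|\le\frac{Ce^{12|\zeta|}}{x_1^3(1+x_1-x_2)}.
$$

It remains to multiply by $(x_1+\zeta_1)^2$ and to use $(1+z)^2(1-2z)=1-3z^2-2z^3$ with $z=\zeta_1/x_1$. □

**Lemma 3.** *Let $k\ge1$ and $M>0$. Let $f$ be an entire function with $|f(t)|\le M(1+kt^2)$ on $\mathbb R$ and*

$$
|f(t)|\le M(1+k|t|^2)\exp\{k+400(\operatorname{Im}t)^2\},\qquad t\in\mathbb C.
$$

*Then $|f(t)|\le CM(1+k|t|^2)$ for $|\operatorname{Im}t|\le k^{-1/2}$.*

**Proof.** In the upper half-plane, $1+k|t|^2\le|1-\mathrm i\sqrt k\,t|^2\le2(1+k|t|^2)$. Apply the three lines theorem to $f(t)/(1-\mathrm i\sqrt k\,t)^2$ in the strip $0\le\operatorname{Im}t\le\sqrt k$. It bounds the modulus of this function by $M\exp\{401\sqrt k\operatorname{Im}t\}$. The lower half-plane is treated in the same way. □

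## 3. Bias-corrected estimate of the error in a cell

By (2), we need to estimate the minimum of two unknown means. Fix $\kappa\ge1$ and smooth the function $a\wedge b=ab/(a\vee b)$ by setting

$$
G(a,b)=\kappa ab\,\Psi(\sqrt{\kappa a},\sqrt{\kappa b}).
$$

Since $\Psi$ is even in each variable, $G$ is entire. Define $g$ on $\mathbb Z_+^2$ by the expansion

$$
e^{a+b}G(a,b)=\sum_{A,B\ge0}g(A,B)\frac{a^Ab^B}{A!\,B!}. \tag{9}
$$

The function $g$ is symmetric and vanishes when $AB=0$. If $A$ and $B$ are independent Poisson variables with means $a$ and $b$, then $\mathsf Eg(A,B)=G(a,b)$.

**Lemma 4.** *For real $a\ge b\ge0$ and integers $A\ge B\ge1$,*

$$
|G(a,b)-b|\le\frac{Cb}{1+\sqrt{\kappa a}+\kappa(a-b)}, \tag{10}
$$

$$
|g(A,B)-B|\le\frac{e^{C\kappa}B}{\sqrt{A+B}+A-B}. \tag{11}
$$

**Proof.** Note that $(1+x_1)(1+x_1-x_2)\ge1+x_1+(x_1^2-x_2^2)/2$. So (10) is Lemma 2 with $\zeta=0$.

Next, $g(A,B)-B$ is the derivative $\partial_a^A\partial_b^B$ of $e^{a+b}(G(a,b)-b)$ at the origin. We apply Cauchy's formula on the torus $a=Ae^{\mathrm i\varphi_1}$, $b=Be^{\mathrm i\varphi_2}$, $|\varphi_j|\le\pi$. Take $x=(\sqrt{\kappa A},\sqrt{\kappa B})$ in Lemma 2, so that $|\zeta_j|\le x_j|\varphi_j|/2$. On the torus this gives

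$$
|G(a,b)-b|\le\frac{CB}{\sqrt{A+B}+A-B}\exp\big\{7\sqrt{\kappa A}\,|\varphi_1|+7\sqrt{\kappa B}\,|\varphi_2|\big\}.
$$

We have $A!\,A^{-A}e^{A}\le e\sqrt A$ and $1-\cos\varphi\ge2\varphi^2/\pi^2$. Hence the first variable contributes a factor of at most

$$
C\sqrt A\int_{\mathbb R}\exp\big\{-2A\varphi^2/\pi^2+7\sqrt{\kappa A}\,|\varphi|\big\}\,d\varphi\le e^{C\kappa}.
$$

The same holds for the second variable, and (11) follows. □

**Lemma 5.** *There are absolute constants $C_0,C_1\ge1$ such that the following holds with $H=e^{C_0\kappa}$. Let $A,B$ be independent Poisson variables with means $a\ge b$. Put $\lambda=a+b>0$, $\mu=(a-b)/\lambda$ and $U=g(A,B)-B$.*

*(i) If $0<t\le1$ and $|\theta|\le t/H$, then*

$$
\log\mathsf Ee^{\theta U}\le C_1|\theta|\Big(\frac b{1+t\kappa\lambda}+t\lambda\,\mathbb I\{\mu<t\}\Big). \tag{12}
$$

*(ii) For each $L>0$ there is $c_L>0$, depending only on $L$, such that*

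$$
\log\mathsf Ee^{-\theta g(A,B)}\le-c_L\theta\kappa ab\qquad\text{if }\kappa\lambda\le L\text{ and }0\le\theta\le c_L/H.
$$

**Proof.** Let $0<\tau\le1$, $V=A+B$, $S=A-B$ and $Z=\tau V/2-S$. We set $B/V=0$ when $V=0$. For a suitable $H_1=e^{C\kappa}$,

$$
|g(A,B)|\le H_1(A\wedge B),\qquad |U|\le H_1\frac BV\Big(\frac1\tau+Z_+\Big).
$$

The first bound is immediate from (11), and so is the second when $S\ge\tau V/4$. When $S<\tau V/4$, we have $B\ge3V/8$ and $Z\ge(\tau V/4)\vee(-S)$. In that case we use $|U|\le e^{C\kappa}\sqrt V+(-S)_+$ and $\sqrt V\le1/\tau+\tau V/4$.

Choose $C_0$ so that $H\ge16\kappa H_1^2$. If $16H_1|\theta|\le\tau$, the bound for $U$ gives

$$U^2e^{|\theta U|}\le CH_1^2\tau^{-2}\frac BV\big(1+e^{\tau Z/8}\big).
$$

One has $\mathsf E(B/V)=(b/\lambda)(1-e^{-\lambda})\le2b/(1+\lambda)$. The variable $\tau Z/8$ is linear in $A,B$, with coefficients of modulus at most $3\tau/16$. Since $e^z-1\le z+z^2$ for $|z|\le1$,

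$$
\log\mathsf Ee^{\tau Z/8}\le\frac{\tau\lambda}8\Big(\frac\tau2-\mu\Big)+\lambda\Big(\frac{3\tau}{16}\Big)^2\le\tau\lambda(\tau-\mu)_+.
$$

Tilting by $e^{\tau Z/8}$ keeps $A,B$ independent and Poisson, and changes their means by bounded factors. Using $e^z\le1+z+z^2e^{|z|}$, we obtain

$$
\mathsf Ee^{\theta U}\le1+|\theta|\,|\mathsf EU|+\frac{C\theta^2H_1^2\,b}{\tau^2(1+\lambda)}\,e^{\tau\lambda(\tau-\mu)_+}. \tag{13}
$$

*Case $\mu\ge t$.* By (10), $|\mathsf EU|\le Cb/(1+t\kappa\lambda)$. Take $\tau=t\vee(1+\lambda)^{-1/2}$. The last exponential in (13) is then at most $e$, and

$$
\tau^2(1+\lambda)\ge\frac{1+t^2\lambda}2\ge\frac{t(1+t\kappa\lambda)}{2\kappa}.
$$

Since $|\theta|\kappa H_1^2\le t$, this proves (12).

*Case $\mu<t$.* By (10), $|\mathsf EU|\le Cb/(1+\sqrt{\kappa\lambda})$. This is at most $Cb/(1+t\kappa\lambda)$ if $t\sqrt{\kappa\lambda}\le1$, and at most $Ct\lambda$ otherwise. Take $\tau=(16H_1|\theta|)\vee(1+\lambda)^{-1/2}$ and put $v=\theta^2H_1^2\lambda$. The last summand in (13) is at most $Cve^{Cv}$. Hence $\log\mathsf Ee^{\theta U}\le|\theta|\,|\mathsf EU|+Cv$. As $v\le|\theta|t\lambda$, we again get (12).

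To prove (ii), let $\Psi_L>0$ be the minimum of $\Psi$ on $[0,\sqrt L]^2$. Then $\mathsf Eg\ge\Psi_L\kappa ab$. For $0\le\theta\le1/H$,

$$
\mathsf Eg^2e^{\theta|g|}\le H_1^2\,\mathsf E\big(ABe^B\big)\le H_1^2ab\,e^{1+2L}.
$$

So for $c_L\le1$ and $\theta\le c_L/H$ we have $\mathsf Ee^{-\theta g}\le1-\theta\kappa ab(\Psi_L-c_Le^{1+2L})$. It suffices to take $c_L$ small. □

## 4. Dimensionality reduction

The selection rule is as follows. Put $\kappa=1\vee(\ell/(2C_0))$.

1. Draw a Poisson variable $N'$ with mean $N/2$, independently of the data. If $N'>N$, return any collection.
2. Otherwise, for each $j\le N'$, retain the $j$th observation with probability $\psi(Y^j)$, independently.
3. Let $N_y^+(I)$ and $N_y^-(I)$ count the retained observations in $I$ with $Y^j\ge y$ and with $Y^j<y$. Return a minimizer $\widehat\beta$ of

$$
T(\beta)=\frac1{2m}\sum_y\sum_{I\in\mathcal C_\beta}g\big(N_y^+(I),N_y^-(I)\big). \tag{14}
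$$

Thus $4mT(\beta)/N$ replaces the cross-validated estimate of $Err(\beta)$. As in the MDR method, all collections are examined.

**Theorem 1.** *For every $\psi:\mathbb Y\to[0,1]$, $N\ge1$ and $h\in[0,1]$,*

$$
\sup_{\mathsf P\in\mathcal P_h}\mathsf E\rho(\widehat\beta)\le C\varepsilon_N(h).
$$

*Moreover, $\mathsf E\rho(\widehat\beta)\le C\sqrt{d/N}$ for every law in $\mathcal P$.*

**Proof.** Since $\mathsf P(N'>N)\le2/N$, we may assume that $N'$ observations are always available. For a fixed level, the counts $N_y^\pm(x)$, $x\in\mathbb X$, are then independent Poisson variables with means $NW_y^\pm(x)/2$.

For a level and a cell, let $A,B$ be the two counts, named so that their means satisfy $a\ge b$. We keep the notation of Lemma 5. At each level the sum of $\lambda$ over the cells is at most $N/2$. Cells with $\lambda=0$ contribute nothing.

Bounds for logarithms of exponential moments can be added over cells, by independence. They can then be averaged over levels, by Hölder's inequality. We use both facts without further comment.

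Our choice of $\kappa$ gives $H\le Ce^{\ell/2}\le Ce^\ell/\ell$. Therefore

$$
\kappa\ge c\ell,\qquad H\Lambda\le C\Big(\Lambda+\frac{\nu(N\wedge D)}\ell\Big)\le Cd. \tag{15}
$$

*Step 1. An arbitrary law.* Write $g(A,B)-b=U+(B-b)$. Let $0<t\le1$ and $|\theta|=t/(2H)$. By the Cauchy–Schwarz inequality, (12) and $\log\mathsf Ee^{2\theta(B-b)}\le4\theta^2b$,

$$
\log\mathsf Ee^{\theta(g(A,B)-b)}\le C|\theta|\Big(\frac1{t\kappa}+t\lambda\Big).
$$

Now (2), (6) and (15) yield, for either sign,

$$
\mathsf E\max_\beta\ \pm\Big(T(\beta)-\frac{N\,Err(\beta)}{4m}\Big)\le C\Big(\frac dt+tN\Big).
$$

The sum of the two maxima bounds $N\rho(\widehat\beta)/2$. If $d\le N$, the choice $t=\sqrt{d/N}$ gives the second assertion. If $d>N$, that assertion is trivial. This also settles the case $h=0$.

*Step 2. One cell under the margin condition.* Let $\mathsf P\in\mathcal P_h$ with $h>0$, and fix a level. At each point $x$, call the side with the smaller $W_y^\pm(x)$ *light*, breaking ties once and for all. For a cell $I$, let $O$ count the retained observations in $I$ lying on the light side of their own point. Put

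$$
\eta=g(A,B)-O,\qquad \Delta=b-\mathsf EO\ge0.
$$

By (5), $\mathsf EO\le\nu\lambda/2$. Hence

$$
b\le\Delta+\nu\lambda/2,\qquad \Delta\ge(h-\mu)\lambda/2.
$$

We claim that, for $\theta=ch/H$ with $c$ small enough,

$$
\theta^{-1}\log\mathsf Ee^{-\theta\eta}\le-c\,(\Delta\wedge\kappa\Delta^2)+C\nu\Big(\lambda\wedge\frac1{h\kappa}\Big). \tag{16}
$$

Only the points of $I$ whose light side differs from the side counted by $B$ contribute to $B-O$. So $B-O$ is a difference of two independent Poisson variables. Their means differ by $\Delta$ and, by (5), have sum at most $\Delta/h$. For $\theta\le h/4$ it follows that

$$
\log\mathsf Ee^{-2\theta(B-O)}\le-2\theta\Delta+4\theta^2\Delta/h\le-\theta\Delta.
$$

Take $t=h/(32C_1)$. If $\mu<t$, then $\lambda\le4\Delta/h$, and so $C_1t\lambda\le\Delta/8$. Since $\eta=U+(B-O)$, the Cauchy–Schwarz inequality and (12) give

$$
\theta^{-1}\log\mathsf Ee^{-\theta\eta}\le-\frac38\Delta+C_1\frac{\Delta+\nu\lambda}{1+t\kappa\lambda}.
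$$

This implies (16) if $t\kappa\lambda\ge8C_1$. It also does so if $h\le1/2$, because then $\Delta\le\lambda/2\le\nu\lambda$.

In the remaining case $\kappa\lambda\le L:=512C_1^2$. Part (ii) of Lemma 5 and the Cauchy–Schwarz inequality give

$$
\theta^{-1}\log\mathsf Ee^{-\theta\eta}\le-c_L\kappa ab+2\,\mathsf EO\le-c_L\kappa\Delta^2+\nu\lambda.
$$

Here $\lambda\le L(\lambda\wedge(h\kappa)^{-1})$, so (16) is proved.

*Step 3. Comparison of collections.* Let $\overline O$ be the sum of $O$ over cells, averaged over levels. This variable is the same for all $\beta$. By (2) and (4), the same operation turns $\Delta$ into $N\rho(\beta)/2$. Put

$$
\mathcal B=\nu\Big(N\wedge\frac D{h\kappa}\Big),\qquad \chi(z)=\frac{z^2}{z+D/\kappa}.
$$

The function $\Delta^2/(\Delta+1/\kappa)$ is convex on $[0,\infty)$ and does not exceed $\Delta\wedge\kappa\Delta^2$. Hence (16), Jensen's inequality and (6) give

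$$
\mathsf E\max_\beta\Big[c\,\chi\big(N\rho(\beta)/2\big)-T(\beta)+\overline O\Big]\le C\mathcal B+\Lambda/\theta.
$$

For the collection $\alpha$ in (4), $\Delta=0$ at every level and in every cell. Thus $b\le\nu\lambda/2$ and $\mu\ge h$ there, and (10) shows that $\mathsf E(T(\alpha)-\overline O)\le C\mathcal B$.

Since $T(\widehat\beta)\le T(\alpha)$ and $\chi$ is convex, we get $\chi(N\mathsf E\rho(\widehat\beta)/2)\le C\mathcal U$, where $\mathcal U=\mathcal B+H\Lambda/h$. Consequently

$$
N\,\mathsf E\rho(\widehat\beta)\le C\big(\mathcal U+\sqrt{\mathcal UD/\kappa}\big).
$$

If $h\le1/2$, the right side is at most $Cd/h$ by (15). Together with Step 1 and $\nu\ge1/2$, this gives the required bound.

If $h>1/2$, then (15) gives $\mathcal U\le C(\Lambda+\nu(N\wedge(D/\ell)))$. Therefore

$$
N\,\mathsf E\rho(\widehat\beta)\le C\left(\Lambda+\sqrt{D\Lambda}+\sqrt\nu\,\Big(\sqrt{\frac{ND}\ell}\wedge\frac D\ell\Big)\right).
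$$

As $\rho\le1$, the theorem follows. □

**Remark 2.** The proof uses the choice of $\kappa$ only through (15). The value computed for $h=0$ satisfies (15) for all $h\le1/2$. In this range the rule therefore needs no knowledge of $h$.

## 5. Minimax lower bound

In this section $Y$ takes only the values $\pm m$. The laws are assembled from groups of $p\in\{4,6\}$ *atoms*. A *type* of a group is a vector $v=(a,b)\in[0,\infty)^p\times[0,\infty)^p$, where $a_i$ and $b_i$ are the intensities of the responses $m$ and $-m$ at the $i$th atom. Let $P_v$ be the law of $2p$ independent Poisson variables with these means.

The $i$th atom *has sign* $\sigma_i\in\{-1,1\}$ if $\sigma_i(a_i-b_i)\ge h(a_i+b_i)$. A type is *homogeneous* if all its atoms have a common sign. Let $\mathcal V$ be the set of homogeneous types. The next lemma will allow us to imitate any pattern of signs by homogeneous types.

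**Lemma 6.** *There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $k\ge1$ and $\lambda>0$, and suppose that one of these conditions holds:*

*(a) $u=\lambda$ and $\tau=9\lambda^2$;*

*(b) $\nu>0$, $\lambda\le1/k$, $u=c_0(\lambda\wedge\sqrt{\nu\lambda/k})$ and $\tau=\nu\lambda e^{-k}$;*

*(c) $1/k\le\lambda\le c_0^2/(h^2k)$, $u=c_0\sqrt{\lambda/k}$ and $\tau=e^{-k}$.*

*Then there are types $v_\sigma$, $\sigma\in\{-1,1\}^p$, such that $|v_\sigma|\le24\lambda$, and the $i$th atom of $v_\sigma$ has sign $\sigma_i$ and $|a_i-b_i|\ge u$. Moreover, for each $\phi:\mathbb Z_+^{2p}\to[-1,1]$, the function $F(v)=\int\phi\,dP_v$ satisfies*

$$
\tfrac12|F(v_\sigma)+F(v_{-\sigma})|\le C\delta+\tau,\qquad\text{where }\ \delta=\sup_{v\in\mathcal V}\frac{|F(v)|}{1+|v|/\lambda}. \tag{17}
$$

**Proof.** In cases (a) and (b), let $v_\sigma$ have $(a_i,b_i)=(u,0)$ if $\sigma_i=1$, and $(0,u)$ otherwise. Let $\widetilde F(v)$ be the integral of $\phi$ over the event that both responses occur. Then

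$$
\widetilde F(a,b)=F(a,b)-e^{-|b|}F(a,0)-e^{-|a|}F(0,b)+e^{-|v|}F(0,0).
$$

The last three types are homogeneous for every $h$. Hence, for all types $v$,

$$
|F(v)-\widetilde F(v)|\le3\delta(1+|v|/\lambda). \tag{18}
$$

*Case (a).* One has $|\widetilde F(v_\sigma)|\le|a||b|\le9\lambda^2$, and (17) follows from (18).

*Case (b).* Let $v\in[1,2]^p\times[0,\nu/2]^p$. Then $|v|\le15$, and $t^2v\in\mathcal V$ for all real $t$. Consider the entire function $f(t)=\widetilde F(t^2v)$. By (18) and $k\lambda\le1$,

$$
|f(t)|\le\frac{60\delta}{k\lambda}(1+kt^2),\qquad t\in\mathbb R.
$$

For complex $t$, the series defining $\widetilde F$ and the identity $|t|^2-\operatorname{Re}t^2=2(\operatorname{Im}t)^2$ give

$$
|f(t)|\le e^{-|v|\operatorname{Re}t^2}\big(e^{|t|^2|a|}-1\big)\big(e^{|t|^2|b|}-1\big)\le3\nu|t|^2e^{30(\operatorname{Im}t)^2}.
$$

So Lemma 3 applies with $M=60\delta/(k\lambda)+3\nu e^{-k}/k$.

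Expand $\widetilde F=\sum_{j\ge2}F_j$ in homogeneous polynomials. There are no terms of lower degree, because $\widetilde F$ vanishes when $a=0$ or $b=0$. Cauchy's inequality on the circle $|t|=k^{-1/2}$ shows that $|F_j(v)|\le CMk^j$ on the box above.

If a univariate polynomial of degree at most $j$ is bounded by one on $[0,1]$ or on $[1,2]$, its coefficients are at most $C^j$ in modulus. This is seen by expanding it in Chebyshev polynomials. Apply this fact in each of the $2p\le12$ variables, after rescaling $b$. A monomial of $F_j$ with total degree $j_b$ in $b$ then has a coefficient of modulus at most $M(Ck)^j\nu^{-j_b}$.

The same argument with $a$ and $b$ interchanged replaces $j_b$ by $j-j_b$. One of these two numbers is at most $j/2$. Since $F_j$ has at most $12^j$ monomials,

$$
|\widetilde F(v_\sigma)|\le M\sum_{j\ge2}\Big(\frac{Cku}{\sqrt\nu}\Big)^j\le M\sum_{j\ge2}\big(Cc_0\sqrt{k\lambda}\big)^j\le\frac{Mk\lambda}3=20\delta+\tau,
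$$

provided that $c_0$ is small. Now use (18).

*Case (c).* Put $\epsilon=8c_0/\sqrt k\le\sqrt\lambda$. For real $t$, define a type $v_\sigma(t)$ by

$$
a_i=(w+q_i)^2,\qquad b_i=(w-q_i)^2,\qquad w=\sqrt\lambda+t,\qquad q_i=2t+\sigma_i\sqrt{t^2+\epsilon^2}.
$$

Then $a_i-b_i=4wq_i$, and $|a_i-b_i|/(a_i+b_i)\ge|w/q_i|\wedge|q_i/w|$ when $wq_i\ne0$. By assumption, $h\le\epsilon/(8\sqrt\lambda)$. Therefore $v_\sigma:=v_\sigma(0)$ has the required signs, gaps and norm.

Suppose that $|t|\ge\epsilon$ and $|w|\ge\epsilon$. Then each $q_i$ has the sign of $t$, and $|t|/2\le|q_i|\le4|t|$. Both $|w/t|$ and $|t/w|$ are at most $2\sqrt\lambda/\epsilon$. Hence $v_\sigma(t)$ is homogeneous for all $t$ outside a set of length at most $4\epsilon$. Also $1+|v_\sigma(t)|/\lambda\le C(1+kt^2)$.

The function $f(t)=\frac12[F(v_\sigma(t))+F(v_{-\sigma}(t))]$ is even in the square root, so it extends to an entire function. For complex $v$ one has

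$$
|F(v)|\le\exp\sum_j(|v_j|-\operatorname{Re}v_j)=\exp\Big\{2\sum_j(\operatorname{Im}\sqrt{v_j})^2\Big\}.
$$

The triangle inequality gives $|\operatorname{Im}\sqrt{t^2+\epsilon^2}|\le|\operatorname{Im}t|$. Thus $|f(t)|\le\exp\{384(\operatorname{Im}t)^2\}$.

Let $M=\sup_{t\in\mathbb R}|f(t)|/(1+kt^2)$. If $M\le e^{-k}$, then (17) holds. Otherwise Lemma 3 applies. By Cauchy's inequality, the derivative of $f(t)/(1+kt^2)$ is bounded on $\mathbb R$ by $CM\sqrt k$. Each real $t$ lies within $4\epsilon$ of a point where both types are homogeneous. Hence $M\le C\delta+Cc_0M$. For small $c_0$ we obtain $|f(0)|\le M\le C\delta$. □

Next we place the atoms in $\mathbb X$. A collection $\beta$ then splits them into at most $D$ *classes*, according to the value of $x_\beta$.

**Lemma 7.** *Let $D\ge48\Lambda$. There are $2D$ atoms placed at points of $\mathbb X$, a partition of them into groups of size 4 or 6, and a family $\mathcal F$ of collections with the following properties.*

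*(i) Each group carries two perfect matchings with no common pair. The classes of each $\alpha\in\mathcal F$ are $D$ pairs, which form one of the two matchings in every group.*

*(ii) Distinct members of $\mathcal F$ use different matchings in at least $D/96$ groups.*

*(iii) $\sharp\mathcal F\ge2$ and $\log\sharp\mathcal F\ge8c_1\Lambda$, where $c_1\in(0,1)$ is an absolute constant.*

**Proof.** Put $r'=\lceil r/2\rceil$, and call the last $r'$ coordinates of $\{0,\dots,s\}^r$ *directions*. Assign a direction to each prefix of length $r-r'$, as evenly as possible. There are at least $2^{r'-1}\ge r'$ prefixes, so each direction receives at least $D/(2r')$ words.

For each prefix, cut every line in its direction into segments of two or three words. Each direction has at least $D/(6r')$ segments. Let $z'$ be the successor of $z$ in a cyclic ordering of its segment.

The atoms are $(z,0)$ and $(z,1)$, and a group consists of the atoms over one segment. Its matchings are formed by the pairs $\{(z,0),(z,1)\}$ and by the pairs $\{(z',0),(z,1)\}$.

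Let $n_0=\lfloor n/r\rfloor\ge2$. A greedy choice and Hoeffding's inequality give at least $e^{j/8}$ binary words of length $j$ with mutual distances at least $j/4$. Here $\log n_0\le\Lambda/r\le D/(48r')$. So for each direction $l$ we can choose $n_0$ binary words, indexed by its segments, with mutual distances at least $D/(24r')$.

Introduce factors $(l,j)$, where $l\le r$ and $j\le n_0$. The value of factor $(l,j)$ at the atom $(z,i)$ is $z_l$, with one exception. It is $z'_l$ if $i=1$, the segment of $z$ has direction $l$, and the $j$th binary word equals one at this segment. The remaining $n-rn_0$ factors are zero. Any collection with one factor $(l,j_l)$ for each $l$ satisfies (i).

Fix $j_l=1$ for the prefix coordinates. For the directions, take a maximal subset of $\{1,\dots,n_0\}^{r'}$ with mutual distances at least $r'/4$. This defines $\mathcal F$ and gives (ii). A ball of radius $r'/4$ has relative volume at most $e^{-r'/8}\wedge2^{r'}n_0^{-3r'/4}$. Hence $\log\sharp\mathcal F\ge cr\log n_0\ge c\Lambda$, which is (iii). □

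**Theorem 2.** *Let $\psi(m)=\psi(-m)=1$. Then, for all $N\ge1$ and $h\in[0,1]$,*

$$
\mathcal R_N(\mathcal P_h)\ge c\,\varepsilon_N(h).
$$

**Proof.** *Step 1. The cost of the search.* With probability $\pi_0$ let $X$ be uniform on $\{0,1\}^n$, and otherwise let $X=0$. Under the law indexed by $\alpha$, let $\mathsf E(Y/m\mid X)=u\prod_{j\in\alpha}(-1)^{X_j}$, where $h\le u\le1$. This law belongs to $\mathcal P_h$, and $\rho(\beta)=\pi_0u/2$ for every $\beta\ne\alpha$.

Reveal to the statistician which component each observation comes from. Let $\mathsf Q$ be the law obtained by making $Y$ symmetric and independent of $X$ in the uniform component. The second moment of the likelihood ratio of the sample with respect to $\mathsf Q$ is $(1+\pi_0u^2)^N$. Two applications of the Cauchy–Schwarz inequality give

$$
e^{-\Lambda}\sum_\alpha\mathsf P_\alpha(\widehat\beta=\alpha)\le e^{-\Lambda}\sum_\alpha\sqrt{e^{N\pi_0u^2}\,\mathsf Q(\widehat\beta=\alpha)}\le e^{(N\pi_0u^2-\Lambda)/2}.
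$$

Take $u=h\vee(1\wedge\sqrt{\Lambda/(2N)})$ and $\pi_0=1\wedge(\Lambda/(2Nu^2))$. The last expression is then at most $2^{-1/4}$, and so

$$
\mathcal R_N(\mathcal P_h)\ge c\Big(1\wedge\sqrt{\frac\Lambda N}\wedge\frac\Lambda{hN}\Big). \tag{19}
$$

This proves the theorem when $D/\Lambda$ is bounded by an absolute constant. From now on $D/\Lambda$, and hence $D$, is sufficiently large.

*Step 2. The priors.* Let $(u,\lambda,\tau)$ be as in Lemma 6. In this step and the next two we show that

$$
D\lambda\le N,\quad D\tau\le c_1\Lambda\qquad\Longrightarrow\qquad\mathcal R_N(\mathcal P_h)\ge cDu/N. \tag{20}
$$

Consider the mixtures $\int P_v\,\varrho(dv)$, where $\varrho$ is a finitely supported signed measure on $\mathcal V$ with $\int(1+|v|/\lambda)\,|\varrho|(dv)\le C$. They form a convex subset of $\ell^1(\mathbb Z_+^{2p})$, whose support function at $\phi$ equals $C\delta$. By (17) and the Hahn–Banach theorem, the distance from $\frac12(P_{v_\sigma}+P_{v_{-\sigma}})$ to this set is at most $\tau$.

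Choose an element within distance $2\tau$, and correct its total mass by an atom at $v=0$. We obtain a signed measure $\varrho_\sigma$ on $\mathcal V$ of total mass one such that

$$
\int(1+|v|/\lambda)\,|\varrho_\sigma|(dv)\le C,\qquad\Big\|\tfrac12(P_{v_\sigma}+P_{v_{-\sigma}})-\int P_v\,\varrho_\sigma(dv)\Big\|_1\le4\tau.
$$

Let $\Gamma=\sum_\sigma|\varrho_\sigma|$, and let $\gamma\in[1,C]$ be its total mass. For the matchings $i=0,1$ of a group, let $\Sigma_i$ be the set of sign patterns constant on the pairs of matching $i$. Put

$$
\Pi_i=\frac1\gamma\Big[\Gamma+\frac1{\sharp\Sigma_i}\sum_{\sigma\in\Sigma_i}(\delta_{v_\sigma}-\varrho_\sigma)\Big],
$$

where $\delta_v$ is the unit mass at $v$. This is a probability measure. With probability $1/\gamma$ the group is *active*: its type is $v_\sigma$, with independent uniform signs on the pairs. Otherwise its type is homogeneous. The mean of $|v|$ is at most $C\lambda$.

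Since $\Sigma_i=-\Sigma_i$, the mixtures $Q_i=\int P_v\,\Pi_i(dv)$ satisfy $\|Q_0-Q_1\|_1\le8\tau$. Thus the total mass of $Q_0\vee Q_1$ is at most $1+4\tau$.

Use the atoms of Lemma 7, and draw $\alpha$ uniformly from $\mathcal F$. In one fixed *special* group, give each atom the intensities $(25N,0)$. In the other groups, draw the types independently from the priors corresponding to the matchings of $\alpha$. Dividing all intensities by their sum $\mathcal I$ gives a law of $(X,Y)$.

The two atoms in each cell of $\alpha$ have a common sign. Hence this law belongs to $\mathcal P_h$, even if some atoms are placed at the same point. We have $\mathcal I\ge100N$. By Markov's inequality, $\mathcal I\le CN$ with probability at least $0.99$.

*Step 3. The matchings cannot be recovered.* Call $\beta$ *close* to $\alpha$ if fewer than $D/192$ pairs of $\alpha$ fail to be classes of $\beta$. By Lemma 7, a collection is close to at most one member of $\mathcal F$.

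Suppose that the Poisson counts at all atoms are observed. Any rule then identifies $\alpha$ with probability at most

$$
(1+4\tau)^D/\sharp\mathcal F\le(\sharp\mathcal F)^{-1/2}<0.71.
$$

By Chebyshev's inequality, the total count is at least $N$ with probability at least $0.98$. In that case the first $N$ points in a random ordering form an i.i.d. sample from the constructed law. So for any rule based on $N$ observations, $\widehat\beta$ is close to $\alpha$ with probability at most $0.73$.

*Step 4. A collection which is not close has a large regret.* Fix $\alpha$ and $\beta$, and suppose that $j\ge D/192$ pairs of $\alpha$ are not classes of $\beta$. Their $2j$ atoms fill at most $j$ classes of $\beta$, none of which is a pair of $\alpha$.

Call two atoms a *foreign pair* if they share a class of $\beta$ but are not a pair of $\alpha$. Take one of the classes just mentioned, of size $z$. A maximal set of disjoint foreign pairs in it leaves at most two atoms uncovered, and it is nonempty if $z\ge2$. So it has at least $(z-1)/3$ elements. In total we obtain at least $j/3$ disjoint foreign pairs. Discard the at most six of them which meet the special group.

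Let $\Xi$ count the remaining pairs whose atoms lie in active groups and have opposite signs. Each pair is counted with probability at least $1/(2\gamma^2)$, so $\mathsf E\Xi\ge cD$. The groups are independent, and each can change $\Xi$ by at most 6. The bounded differences inequality [11] gives

$$
\mathsf P(\Xi<\mathsf E\Xi/2)\le\exp\{-(\mathsf E\Xi)^2/(72D)\}\le e^{-cD}.
$$

Since $D/\Lambda$ is large, with probability at least $0.99$ the bound $\Xi\ge cD$ holds for all $\beta$ that are not close to $\alpha$.

By Lemma 1, with the outer sum taken over the classes of $\beta$,

$$
\mathcal I\rho(\beta)=\sum_{\text{classes}}\Big(\sum_i(a_i-b_i)_+\Big)\wedge\Big(\sum_i(b_i-a_i)_+\Big)\ge u\,\Xi.
$$

Combining Steps 2–4, we get $\rho(\widehat\beta)\ge cDu/N$ with probability at least $1/4$. This proves (20).

*Step 5. Choice of parameters.* In case (a) of Lemma 6, take $\lambda=(N/D)\wedge\frac13\sqrt{c_1\Lambda/D}$. Then (20) gives

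$$
\mathcal R_N(\mathcal P_h)\ge c\big(1\wedge(\sqrt{D\Lambda}/N)\big). \tag{21}
$$

Let $k=C\ell$, with $C$ so large that $2ke^{\ell-k}\le c_1$. Note that $\nu(N\wedge D)\le\Lambda e^\ell$. We claim that

$$
\mathcal R_N(\mathcal P_h)\ge c\left(1\wedge\sqrt{\frac{\nu D}{kN}}\wedge\frac{\sqrt\nu\,D}{hkN}\right). \tag{22}
$$

We may assume that $\nu>0$.

If $N\ge D/k$ and $h\le c_0$, use case (c) with $\lambda=(N/D)\wedge(c_0^2/(h^2k))$. Here $D\le k(N\wedge D)\le2k\Lambda e^\ell$, so $D\tau\le c_1\Lambda$. Then (20) gives (22).

Otherwise use case (b) with $\lambda=(N/D)\wedge(1/k)$. Now $D\tau\le\nu(N\wedge D)e^{-k}\le c_1\Lambda$. If $N<D/k$, then $Du/N=c_0(1\wedge\sqrt{\nu D/(kN)})$. If $N\ge D/k$, then $h>c_0$ and $Du/N=c_0\sqrt\nu D/(kN)$. In both cases (22) holds.

The function $z\mapsto\sqrt{z/N}\wedge(z/(hN))$ is subadditive. Hence (19), (21) and (22) together give the theorem. □

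## 6. Applications

**Corollary 1.** *Let $n\ge2r$, $0\le\psi\le1$ and $\psi(\pm m)=1$. Then, with absolute constants,*

$$
\mathcal R_N(\mathcal P_h)\asymp\varepsilon_N(h),\qquad 
\mathcal R_N(\mathcal P)\asymp\mathcal R_N(\mathcal P_0)\asymp1\wedge\sqrt{\frac1N\Big(\Lambda+\frac D{\log(e+(N\wedge D)/\Lambda)}\Big)}.
$$

**Proof.** Combine Theorems 1 and 2 with the inclusion $\mathcal P_0\subset\mathcal P$. □

In particular, assumption (4) by itself does not improve the rate. The rate for the normalized regret also does not depend on the number of response levels.

**Remark 3.** Let $N\ge D\ge\Lambda$ and $h\ge1/2$. Then (1) takes the form

$$
\varepsilon_N(h)\asymp\frac{\sqrt{D\Lambda}}N\Big(1+\frac{\sqrt z}{\log(e+z)}\Big),\qquad z=\frac{(1-h)D}\Lambda.
$$

So the noiseless rate of [1] persists exactly when $1-h=O(\Lambda/D)$. For any fixed $h\in(0,1)$ and $N\ge D\ge\Lambda$, the rate is $D/(N\log(e+D/\Lambda))$, with constants depending on $h$.

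**Example 1.** Let $\psi\equiv1$ and fix $K\ge2$. Consider the rule suggested in [3, Remark 8], which minimizes the $K$-fold cross-validated error of the plug-in predictor. In [3] this predictor returns $-m$ in an empty cell. We show that, if $N\wedge D$ is large enough in terms of $K$, the expected regret of this rule is at least $c(1\wedge(D/N))$ for a law in $\mathcal P_1$.

Put $\pi_0=\frac12\wedge\frac D{10N}$. With probability $1-\pi_0$ let $X_1=\dots=X_r=0$, and otherwise let $(X_1,\dots,X_r)$ be uniform on $\{0,\dots,s\}^r$. Set $Y=m$ if the residue of $X_1+\dots+X_r$ modulo $s+1$ is odd, and $Y=-m$ otherwise. Let $X_{r+1}$ be the product of $\mathbb I\{Y=m\}$ and an independent fair bit. The other factors vanish.

Then $\alpha=\{1,\dots,r\}$ is significant, and $\pi_1:=\mathsf P(Y=m)\in[\pi_0/3,\pi_0/2]$. Within the uniform component, $Y$ is independent of any proper part of $X_\alpha$. So for $\beta\ne\alpha$ it is optimal to predict $-m$ unless the value $X_{r+1}=1$ is seen. Hence $\rho(\beta)\ge\pi_1/2$.

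Compute frequencies with the cross-validation weights. As $N\wedge D\to\infty$, we have $N\pi_1\to\infty$. With probability tending to one, the following then hold.

- The predictor for $\{r+1,\dots,2r\}$ errs exactly on the observations with $Y=m$ and $X_{r+1}=0$. Their frequency is at most $0.6\pi_1$.
- The frequency of $Y=m$ is at least $0.9\pi_1$.

The predictor for $\alpha$ errs on every observation with $Y=m$ that is alone in its cell. The expected frequency of such observations which are not alone is at most $\pi_1N\pi_0/D\le\pi_1/10$. By Markov's inequality, this frequency is at most $\pi_1/4$ with probability at least $0.6$.

Thus, with probability at least $1/2$, the error frequency for $\alpha$ is at least $0.65\pi_1$, and $\alpha$ is not selected. The expected regret is at least $\pi_1/4$, as claimed.

This law belongs to every $\mathcal P_h$. Let $N\ge D$ and $D/\Lambda\to\infty$. By Remark 3, the worst-case regret of cross-validation then exceeds the minimax regret by a factor of order at least $\log(D/\Lambda)$ for each fixed $h\in(0,1)$. For $h=1$ the factor is of order at least $\sqrt{D/\Lambda}$. □
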